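# Optimal Affine Leader Functions Beyond Exposed Points: A Rank Test for Convex Sublevel Sets and Universality under Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In a reverse Stackelberg game, an affine leader function is optimal if it makes a desired equilibrium the follower's unique best response. Earlier explicit existence conditions require this equilibrium to be an exposed point of the convex hull of the follower's sublevel set. This requirement is removed. For a leader with finitely many unconstrained variables and an arbitrary convex sublevel set in a separable Hilbert space, existence is shown to be equivalent to a finite list of dimension inequalities. All optimal affine leader functions are then characterized, and in finite-dimensional games the dimension of their set is determined. For nonconvex sublevel sets, the inequalities remain sufficient, and they become necessary once points of the set may be reflected through the equilibrium. Finally, if both decision spaces are polytopes, deciding existence is complete for the existential theory of the reals, already for a class of strongly convex, nonsmooth follower costs. The solution set can then be homeomorphic to any compact set given by finitely many nonstrict rational polynomial inequalities.

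**Keywords:** Stackelberg games, Affine incentives, Existence conditions, Facial reduction, Existential theory of the reals

## 1 Introduction

Tolls, tariffs, and reward schemes let one decision maker steer another by announcing how she will react to his decision. The reverse Stackelberg game, also studied as an incentive problem [1] or an inverse Stackelberg game [2], models this situation. A basic question is whether the leader can enforce a desired equilibrium with an affine function of the follower's decision.

Zheng and Başar [3] constructed such a function for strictly convex, differentiable follower costs whose gradient with respect to the leader's variables is nonzero. Groot, De Schutter, and Hellendoorn [4] dispensed with differentiability. They showed that it suffices for the equilibrium to be an exposed point of the convex hull of the follower's sublevel set, with a normal that has a nonzero leader component. Worku, Tsegaw, and Kassa [5] carried the supporting hyperplane approach over to multilevel games.

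Three cases remain unresolved in [4]. No criterion is given at boundary points that are not exposed [4, Remark 3.1]. At interior points of the convex hull, the condition presupposes a subspace that avoids the sublevel set [4, Proposition 3.3]. Existence conditions for constrained decision spaces are identified as a challenge.

In this article, the first case is settled for convex sublevel sets. To such a set we attach subspaces $S_1\supset\dots\supset S_d$ and the dimension $k$ of its smallest face through the equilibrium. Let $U$ be the leader's decision space, assumed unconstrained and of finite dimension $m$. We prove that an optimal affine leader function exists if and only if

$$d+k\le m\qquad\text{and}\qquad \dim(S_i\cap U)\le m-i\quad(i=1,\dots,d).$$

The condition of [4] is the case $d=1$, $k=0$. The follower may be constrained and may have infinitely many variables. We also describe all solutions and, in finite dimension, compute the dimension of their set.

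For the second case, we give a sufficient condition for unions of convex sets and an exact criterion for arbitrary sets. The latter involves a search over signs and is not a finite test in general. An example shows that the necessity statements in [4, Propositions 3.1 and 3.2] fail for nonconvex sets. For the third case, we give exact conditions for several types of constraints, and we prove that the problem with two polytopes is as hard as solving arbitrary polynomial systems over the reals.

Several ingredients are known. The subspaces $S_i$ come from facial reduction [6], and $d$ is an analogue of the singularity degree [7]. The description of a face by successive normals is due to Martínez-Legaz [8]; see [9, 10] for recent extensions. The additional requirement here is that the subspace avoiding the sublevel set must be the graph of a function of the follower's decision. The result on polytopes is a universality theorem in the sense of Mnëv [11], and a theorem of this kind for nested polytopes appears in [12].

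Section 2 defines the game and the subspaces $S_i$. The existence conditions are proved in Sect. 3, and the solution set is characterized in Sect. 4. Section 5 treats constraints, and Sect. 6 concludes. Three auxiliary lemmata are proved in the Appendix.

## 2 Preliminaries

### 2.1 Reverse Stackelberg Game

The leader chooses $x\in\Omega_{\mathrm L}\subseteq\mathbb R^m$, and the follower chooses $u\in\Omega_{\mathrm F}\subseteq Y$ so as to minimize $\mathcal J_{\mathrm F}(x,u)$. Coordinates are translated so that the desired equilibrium is the origin of $E:=\mathbb R^m\times Y$. An affine leader function through this point has the form $\gamma_{\mathrm L}(u)=Bu$, where the *gain* $B:Y\to\mathbb R^m$ is a bounded linear map.

The gain is *optimal* if $B\Omega_{\mathrm F}\subseteq\Omega_{\mathrm L}$ and $u=0$ is the unique minimizer of $\mathcal J_{\mathrm F}(Bu,u)$ over $\Omega_{\mathrm F}$. Define the sublevel set and the graph

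$$\Lambda:=\{z\in\Omega_{\mathrm L}\times\Omega_{\mathrm F}:\mathcal J_{\mathrm F}(z)\le \mathcal J_{\mathrm F}(0)\},\qquad G_B:=\{(Bu,u):u\in Y\}.$$

Then $B$ is optimal if and only if

$$B\Omega_{\mathrm F}\subseteq\Omega_{\mathrm L}\qquad\text{and}\qquad G_B\cap\Lambda=\{0\}.\tag{1}$$

### 2.2 Notation

We write $n:=\dim Y$, $U:=\mathbb R^m\times\{0\}$, and $A_B(x,u):=x-Bu$, so that $G_B=\ker A_B$. The component $p$ of a vector $v=(p,q)\in E$ is its *leader part*. Such a vector is orthogonal to $G_B$ if and only if $B^*p+q=0$, and in that case $\langle v,z\rangle=p^{\mathrm T}A_Bz$.

Convex cones contain the origin and need not be closed. The smallest convex cone containing $X$ is $\operatorname{cone}(X)$. For a convex cone $C$, put

$$C^\circ:=\{v:\langle v,z\rangle\le0\ \ \forall z\in C\},\qquad S(C):=\operatorname{cl}C\cap(-\operatorname{cl}C).$$

The bipolar theorem gives $S(C)=(C^\circ)^\perp$. The elements of $C^\circ$ are the *normals* of $C$. A normal $v$ is *strict* if $\langle v,z\rangle<0$ for all $z\in C\setminus S(C)$.

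For a convex cone $K\subseteq E$, we use the following objects.

- $\Gamma(K):=\{B:G_B\cap K=\{0\}\}$.
- $Z:=K\cap(-K)$ is the largest subspace in $K$, and $k:=\dim Z$.
- Starting from $K_0:=K$, define
$$S_i:=S(K_{i-1}),\qquad K_i:=K_{i-1}\cap S_i\qquad(i\ge1).$$
Both sequences decrease, and all their members contain $Z$. Hence $K_i$ is a subspace only if $K_i=Z$.
- The *depth* $d$ is the least $i$ with $K_i=Z$, and $d:=\infty$ if there is none.
- For $d<\infty$, a *normal chain* consists of normals $v_i=(p_i,q_i)\in K_{i-1}^\circ$, $i=1,\dots,d$, with linearly independent leader parts. The chain is *strict* if each $v_i$ is a strict normal of $K_{i-1}$. A gain *solves* the chain if $B^*p_i+q_i=0$ for all $i$.

We say that $K$ *passes the rank test* if

$$d+k\le m\qquad\text{and}\qquad\dim(S_i\cap U)\le m-i\quad(i=1,\dots,d).\tag{2}$$

Finally, $\exists\mathbb R$ is the class of decision problems that reduce in polynomial time to the real solvability of polynomial equations and inequalities with integer coefficients. It contains NP.

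### 2.3 Assumptions

**[A.1]** The number $m$ is finite, and $Y$ is a separable real Hilbert space.

**[A.2]** The origin belongs to $\Omega_{\mathrm L}\times\Omega_{\mathrm F}$.

All further hypotheses, such as convexity or finiteness of $n$, are stated where they are used.

## 3 Existence Conditions

We first show that the rank test decides whether $\Gamma(K)$ is empty, for any convex cone $K$. Propositions 3.1 and 3.2 treat the two directions.

**Proposition 3.1.** *If $B\in\Gamma(K)$, then $K$ passes the rank test and $B$ solves a normal chain of $K$.*

*Proof.* For each integer $i$ with $1\le i\le d$, the cone $K_{i-1}$ is not a subspace. Lemma 6.1 gives a normal $v_i=(p_i,-B^*p_i)$ of $K_{i-1}$ that does not vanish identically on $K_{i-1}$. For $j<i$, the normal $v_j$ vanishes on $S_j\supseteq K_{i-1}$. The $v_i$ are therefore linearly independent. Since $v_i$ depends linearly on $p_i$, so are the $p_i$. Thus $d\le m$, and $B$ solves the normal chain $v_1,\dots,v_d$.

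If $(x,0)\in S_i$, then $x$ is orthogonal to $p_1,\dots,p_i$. This gives $\dim(S_i\cap U)\le m-i$. Moreover, $A_B$ is injective on $Z$, and $p_i^{\mathrm T}A_Bz=\langle v_i,z\rangle=0$ for $z\in Z$ and all $i$. Hence $k\le m-d$. □

**Proposition 3.2.** *If $K$ passes the rank test, then it has a strict normal chain. The gains that solve any given strict chain form a nonempty affine space, and those belonging to $\Gamma(K)$ are dense in it.*

*Proof.* By Lemma 6.2, the leader parts of the strict normals of $K_{i-1}$ span a space of dimension $m-\dim(S_i\cap U)\ge i$. We can therefore choose strict normals $v_1,\dots,v_d$ successively with $p_i\notin\operatorname{span}(p_1,\dots,p_{i-1})$.

Let $B$ solve a strict chain, and let $z\in G_B\cap K$. Then $\langle v_i,z\rangle=0$ for all $i$. By strictness, $z\in K_{i-1}$ implies $z\in K_i$, so $z\in K_d=Z$. Thus $G_B\cap K=G_B\cap Z$. Since $k\le m-d$, Lemma 6.3 completes the proof. □

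We now return to the game. For a sign function $\sigma:\Lambda\setminus\{0\}\to\{-1,1\}$, put

$$K^\sigma:=\operatorname{cone}\{\sigma(z)z:z\in\Lambda\setminus\{0\}\}.$$

**Theorem 3.1.** *Let $\Omega_{\mathrm L}=\mathbb R^m$, and let $\Omega_{\mathrm F}$ and $\mathcal J_{\mathrm F}$ be arbitrary.*

1. *If $\operatorname{cone}(\Lambda)$ passes the rank test (2), then an optimal affine leader function exists.*
2. *Suppose that $\Lambda$ is convex, or that $m=1$ and $\Lambda\setminus\{0\}$ is connected. Then the set of optimal gains is $\Gamma(\operatorname{cone}(\Lambda))$, and it is nonempty if and only if $\operatorname{cone}(\Lambda)$ passes the rank test.*
3. *For any $\Lambda$, the set of optimal gains is $\bigcup_\sigma\Gamma(K^\sigma)$, and it is nonempty if and only if some $K^\sigma$ passes the rank test. If $m=1$, it suffices to consider sign functions that are constant on the connected components of $\Lambda\setminus\{0\}$.*

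*Proof.* Since $G_B=-G_B$, every $B\in\Gamma(K^\sigma)$ satisfies (1). Taking $\sigma\equiv1$ and applying Proposition 3.2 proves part 1.

Conversely, let $B$ be optimal. For $z\in\Lambda\setminus\{0\}$, let $\sigma(z)$ be the sign of the first nonzero coordinate of $A_Bz$. The vectors whose first nonzero coordinate is positive are closed under addition and positive scaling. Hence $A_B$ vanishes at no nonzero point of $K^\sigma$, that is, $B\in\Gamma(K^\sigma)$. If $m=1$, this $\sigma$ is continuous. Part 3 now follows from Propositions 3.1 and 3.2.

If $m=1$ and $\Lambda\setminus\{0\}$ is connected, then $\sigma$ is constant and $K^\sigma=\pm\operatorname{cone}(\Lambda)$. If $\Lambda$ is convex, then $\operatorname{cone}(\Lambda)=\{tz:t\ge0,\ z\in\Lambda\}$. In both cases every optimal gain lies in $\Gamma(\operatorname{cone}(\Lambda))$, which proves part 2. □

**Remark 3.1.** Let $\Lambda\ne\{0\}$, and let the origin be an exposed point of its convex hull. An exposing normal is negative on $\operatorname{cone}(\Lambda)\setminus\{0\}$, so $d=1$ and $k=0$. The test then says that some normal has a nonzero leader part. This recovers the sufficient conditions of [4, Propositions 3.1 and 3.2].

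**Example 3.1 (Arbitrary Depth).** Let both decision spaces be unconstrained and finite-dimensional. Take linearly independent linear forms $\ell_1,\dots,\ell_s$ on $E$, and define

$$f_s(z):=\ell_s(z)+|z|^2,\qquad f_i:=\ell_i+\max(f_{i+1},0)^2\quad(i<s).$$

The cost $\mathcal J_{\mathrm F}:=f_1$ is convex and continuously differentiable. We have $f_i\ge\ell_i$ and $f_i(tz)=t\ell_i(z)+O(t^2)$. On $\ker\ell_i$ with $i<s$, the inequalities $f_i\le0$ and $f_{i+1}\le0$ are equivalent. Hence $\operatorname{cone}(\Lambda)$ consists of the origin and the points at which some $\ell_i$ is nonzero and the first such value is negative.

It follows that $S_i=\bigcap_{j\le i}\ker\ell_j$, $d=s$, and $k=0$. An optimal gain exists exactly when the leader parts of $\ell_1,\dots,\ell_s$ are linearly independent.

For instance, let $m=s=2$, $n=1$, and $\ell_1=x_1+u$. If $\ell_2=x_2+u$, then $\gamma_{\mathrm L}(u)=(-u,-u)$ is optimal. If $\ell_2=u$, no affine leader function is optimal. The two games have the same gradient and the same normal cone at the origin, so no condition on these objects alone can decide existence.

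**Example 3.2 (Nonconvex Sublevel Set).** Let $m\ge1$, $n=1$, and

$$\mathcal J_{\mathrm F}(x,u)=|x|^4-u|x|^2+u^4,$$

without constraints. The set $\Lambda$ is compact and connected, and $u>0$ on $\Lambda\setminus\{0\}$. The origin is thus an exposed point of the convex hull. Since $\Lambda$ contains all points with $|x|^2=u/2$ and $0\le u\le1/2$, every normal $(p,q)$ satisfies $|p|\sqrt{u/2}+qu\le0$ for small $u>0$. Hence $p=0$.

Nevertheless $B=0$ is optimal, because $\mathcal J_{\mathrm F}(0,u)=u^4$. The necessity statements of [4, Propositions 3.1 and 3.2] therefore need an extra hypothesis, such as those in part 2 of Theorem 3.1.

The search over signs in part 3 is infinite in general. For unions of convex sets, the following sufficient condition avoids it.

**Proposition 3.3.** *Let $\Omega_{\mathrm L}=\mathbb R^m$ and $\Lambda\subseteq K^1\cup\dots\cup K^r$, where $K^j$ is a convex cone with data $d_j$, $k_j$, $S^j_i$, and $S_0^j:=E$. An optimal affine leader function exists if $\sum_jd_j+\max_jk_j\le m$ and*

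$$\dim\big(U\cap S^1_{i_1}\cap\dots\cap S^r_{i_r}\big)\le m-\sum_ji_j\qquad\text{whenever }0\le i_j\le d_j\text{ for all }j.$$

*Proof.* Rado's theorem [13] states that finitely many subsets of $\mathbb R^m$ have linearly independent representatives if, for every $t$, any $t$ of them together span a space of dimension at least $t$. Apply it to the sets $N_{j,i}$ of leader parts of strict normals of $K^j_{i-1}$, where $1\le i\le d_j$.

In a given subfamily, let $i_j$ be the largest index $i$ that occurs with $j$, or zero if none occurs. The subfamily has at most $\sum_ji_j$ members. By Lemma 6.2, its span has dimension $m-\dim(U\cap\bigcap_jS^j_{i_j})\ge\sum_ji_j$.

We thus obtain strict chains for all $r$ cones, with jointly independent leader parts. A gain solving all of them satisfies $G_B\cap K^j=G_B\cap Z^j$, where $Z^j:=K^j\cap(-K^j)$. By Lemma 6.3, each condition $G_B\cap Z^j=\{0\}$ holds on an open dense set of such gains. These finitely many sets have a common point. □

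For example, an unconstrained leader succeeds whenever $\Lambda$ is a union of at most $m$ polytopes, each of which has the origin as a vertex or does not contain it. Indeed, $S_1^j=\{0\}$ for all $j$ in that case. The origin may well be interior to the convex hull of such a union.

## 4 Characterization of the Optimal Affine Leader Functions

### 4.1 The Solution Set and Its Dimension

By Theorem 3.1, describing the optimal gains of an unconstrained leader amounts to describing sets $\Gamma(K)$. For convex $\Lambda$, the following theorem with $K=\operatorname{cone}(\Lambda)$ gives the entire solution set.

**Theorem 4.1.** *Let the convex cone $K$ pass the rank test.*

1. *A gain $B$ lies in $\Gamma(K)$ if and only if $G_B\cap Z=\{0\}$ and there are $s\le m-k$ and $v_1,\dots,v_s\in G_B^\perp$ such that the cones $C_0:=K$, $C_j:=C_{j-1}\cap v_j^\perp$ satisfy $v_j\in C_{j-1}^\circ$ and $C_s=Z$.*
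2. *The set $\Xi$ of gains that solve a normal chain satisfies $\Gamma(K)\subseteq\Xi\subseteq\operatorname{cl}\Gamma(K)$.*
3. *If $n<\infty$, then $\Gamma(K)$ has dimension*
$$\delta=mn-\sum_{i=1}^d\max\{0,\ \dim S_i+i-m\},\tag{3}$$
*in the sense that it contains a smooth manifold of dimension $\delta$ and is contained in a semialgebraic set of dimension $\delta$.*

Part 1 adapts the lexicographic description of faces [8] to graphs. In part 2, the cones from which the normals are drawn are fixed in advance and do not depend on earlier choices.

*Proof.* 1. The conditions are sufficient, since they give $G_B\cap K\subseteq G_B\cap C_s=\{0\}$. Conversely, let $B\in\Gamma(K)$, and construct the $v_j$ successively. Every $C_j$ contains $Z$. As long as $C_{j-1}\ne Z$, this cone is not a subspace, and Lemma 6.1 supplies a normal $v_j\in G_B^\perp$ that does not vanish identically on it. As in Proposition 3.1, the leader parts are independent and orthogonal to the $k$-dimensional space $A_BZ$. The construction therefore stops within $m-k$ steps.

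2. The first inclusion is Proposition 3.1. Let $B$ solve a chain $(v_i)$, and let $(\bar v_i)$ be a strict chain. For small $\varepsilon>0$, the vectors $v_i+\varepsilon\bar v_i$ form a strict chain. Collect their two components as the columns of $P_\varepsilon$ and $Q_\varepsilon$. The gain defined by

$$B_\varepsilon^*:=B^*-(B^*P_\varepsilon+Q_\varepsilon)(P_\varepsilon^{\mathrm T}P_\varepsilon)^{-1}P_\varepsilon^{\mathrm T}$$

solves this chain, so $B_\varepsilon\in\operatorname{cl}\Gamma(K)$ by Proposition 3.2. Moreover, $B_\varepsilon\to B$ as $\varepsilon\to0$.

3. The argument follows the classical dimension count for Schubert varieties. Put $V_i:=S_i^\perp$ for $i\le d$ and $V_i:=E$ for $d<i\le m$, and let $a_i:=\dim V_i$. These spaces are nested. The normals constructed in Proposition 3.1 satisfy $v_i\in V_i\setminus V_{i-1}$ for $2\le i\le d$, so $a_1<\dots<a_d$.

Let $\mathcal V:=V_1\times\dots\times V_m$. For a tuple $(v_1,\dots,v_m)\in\mathcal V$ with independent leader parts, let $\Phi(v_1,\dots,v_m)$ be the unique gain with $B^{\mathrm T}p_i+q_i=0$ for all $i$. The map $\Phi$ is rational. Its image contains $\Gamma(K)$, because a chain solved by $B$ extends to a basis of $G_B^\perp$.

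Differentiation gives $\dot B^{\mathrm T}p_i=-T\dot v_i$, where $T(p,q):=B^{\mathrm T}p+q$. The kernel of $T$ is $\operatorname{span}(v_1,\dots,v_m)$, and $v_1,\dots,v_i\in V_i$. Hence

$$\operatorname{rank}\mathrm d\Phi=\sum_{i=1}^m\Big[\dim\big(V_i+\operatorname{span}(v_{i+1},\dots,v_m)\big)-m\Big]\le\sum_{i=1}^m\min\{a_i-i,\ n\}=\delta.\tag{4}$$

The image of $\Phi$ is thus a semialgebraic set of dimension at most $\delta$.

For fixed $i$, the bound on the $i$-th term of (4) is attained at some point of $\mathcal V$. To see this, choose $v_{i+1},v_{i+2},\dots$ successively outside the span of $V_i$ and the previous choices, as long as that span is not $E$. This is possible because $a_j\ge a_i+j-i$ for $i<j\le d$, and $V_j=E$ for $j>d$. Consequently, all terms attain their bounds outside a proper algebraic subset of $\mathcal V$.

Independence of $p_1,\dots,p_m$ and the condition $Z\cap\{v_1,\dots,v_m\}^\perp=\{0\}$ hold at every preimage of a point of $\Gamma(K)\neq\emptyset$. They too fail only on proper algebraic subsets.

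For $i\le d$, the cone $K_{i-1}^\circ$ spans $V_i$. Each point of its relative interior is the sum of a normal and a small positive multiple of a strict normal, and is therefore strict. So $\mathcal V$ has a nonempty open subset on which $v_1,\dots,v_d$ are strict. Remove the algebraic subsets above. On the remaining nonempty open set, $\Phi$ has constant rank $\delta$, and its values lie in $\Gamma(K)$ by the proof of Proposition 3.2. The constant rank theorem yields the required manifold. □

**Remark 4.1.** For $n<\infty$, the numbers $\dim S_i+i$, $i\le d$, are nonincreasing. By (3), a nonempty $\Gamma(K)$ has an interior point exactly when $d=0$ or $\dim S_1<m$. For convex $\Lambda$ and an unconstrained leader, this decides whether some optimal gain tolerates all sufficiently small errors in its entries.

**Example 4.1.** Let $m=1$, $n=2$, and $\mathcal J_{\mathrm F}=x+\max\{|u_1|,|u_2|\}$, without constraints. The optimal gains are the rows $(b_1,b_2)$ with $|b_1|+|b_2|<1$, in agreement with $S_1=\{0\}$ and $\delta=2$.

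The gain $(0.9,0.9)$ is not optimal, although each vector $(0.9,e_j)$ spanning its graph is orthogonal to a strict normal, namely $(1,-0.9e_j)$. The same normals must therefore serve all columns of $B$. The columns cannot be selected independently, as they are in the nondifferentiable case of [4, Proposition 4.1].

### 4.2 Computation and Complexity

The next result shows that the rank test can be carried out efficiently for a common class of costs, and that nonconvexity is a real obstacle.

**Proposition 4.1.** *Let $n<\infty$, $\Omega_{\mathrm L}=\mathbb R^m$, and let all data be rational.*

1. *If $\Omega_{\mathrm F}$ is given by linear inequalities and $\mathcal J_{\mathrm F}$ is a maximum of finitely many convex polynomials of degree at most two, then existence of an optimal gain can be decided in polynomial time.*
2. *If $\mathcal J_{\mathrm F}$ is a minimum of finitely many such maxima, the problem is $\exists\mathbb R$-hard, even for $m=3$ and $\Omega_{\mathrm F}=\mathbb R^n$.*

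*Proof.* 1. Near the origin, $\Lambda$ is given by its active inequalities $g_j^{\mathrm T}z+z^{\mathrm T}H_jz\le0$, with $H_j$ positive semidefinite. Thus $z$ belongs to $K:=\operatorname{cone}(\Lambda)$ if and only if, for every $j$, either $g_j^{\mathrm T}z<0$, or $g_j^{\mathrm T}z=0$ and $H_jz=0$. In particular, $Z$ is the common kernel of all $g_j^{\mathrm T}$ and $H_j$.

Start with $I=\emptyset$, and let

$$C_I:=\{z:g_j^{\mathrm T}z\le0\ \ \forall j,\quad H_jz=0\ \ \forall j\in I\}.$$

By linear programming, find all $j$ for which $g_j^{\mathrm T}z$ vanishes on $C_I$, and add them to $I$. This preserves the inclusion $K\subseteq C_I$. Repeat until $I$ no longer grows. The relative interior of $C_I$ then lies in $K$, so $\operatorname{cl}K=C_I$. Hence $S_1=C_I\cap(-C_I)$ and $K_1=Z$. The depth is $0$ if $I$ contains every index, and $1$ otherwise. Condition (2) reduces to computing ranks.

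2. Given $s_1,\dots,s_r\in\{-1,0,1\}^n$, it is $\exists\mathbb R$-complete to decide whether some real matrix of rank at most three has rows with these sign patterns [14, Theorem 1.1]. Put $D_j:=\operatorname{diag}(s_j)$ and

$$\mathcal J_{\mathrm F}(x,u):=\min_j\max\{|x|^2,\ s_{j1}u_1,\dots,s_{jn}u_n,\ s_j^{\mathrm T}u+|u|^2\}.$$

A gain $B\in\mathbb R^{3\times n}$ fails to be optimal exactly when $D_ju\le0$ and $D_ju\ne0$ for some $j$ and some $u\in\ker B$. By Stiemke's lemma, a subspace contains no nonzero nonpositive vector if and only if it is orthogonal to a strictly positive vector. Applied to $D_j\ker B$, this shows that $B$ is optimal if and only if its row space contains a vector with sign pattern $s_j$ for every $j$. □

## 5 Constrained Decision Spaces

Constraints on the follower alone are already covered by Theorem 3.1. Suppose instead that $\Omega_{\mathrm F}=Y$ and that $\Omega_{\mathrm L}$ is convex. The range of a feasible gain is then a subspace in $\Omega_{\mathrm L}$. By convexity there is a largest such subspace, and we may take it as the leader's decision space. For convex $\Lambda$ and $\Omega_{\mathrm L}$, the rank test therefore decides existence whenever at most one player is constrained.

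If both players are constrained, the size of the gain matters too. Let $\Omega_{\mathrm F}$ be bounded, and let $\Omega_{\mathrm L}$ be compact and convex with the origin in its interior. Define

$$\|q\|_{\mathrm F}:=\sup_{u\in\Omega_{\mathrm F}}|\langle q,u\rangle|,\qquad\|p\|_{\mathrm L}:=\max_{x\in\Omega_{\mathrm L}\cap(-\Omega_{\mathrm L})}p^{\mathrm T}x.$$

Call $B$ *strictly feasible* if $B\Omega_{\mathrm F}\subseteq\lambda\Omega_{\mathrm L}$ for some $\lambda\in(0,1)$. Such gains form an open set.

**Proposition 5.1.** *In this setting, let $\Lambda$ be convex and $K=\operatorname{cone}(\Lambda)$. Assume that*

*(i) $\Omega_{\mathrm L}$ is an ellipsoid centered at the origin, or*

*(ii) $d\le1$ and one of the two decision spaces is symmetric about the origin.*

*Then a strictly feasible optimal gain exists if and only if $d+k\le m$ and $K$ has a normal chain such that $\|q\|_{\mathrm F}<\|p\|_{\mathrm L}$ for every nonzero $(p,q)$ in its span.*

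*Proof.* In both cases one decision space is symmetric. Hence $B\Omega_{\mathrm F}\subseteq\lambda\Omega_{\mathrm L}$ is equivalent to $B\Omega_{\mathrm F}\subseteq\lambda(\Omega_{\mathrm L}\cap(-\Omega_{\mathrm L}))$, and thus to

$$\|B^*p\|_{\mathrm F}\le\lambda\|p\|_{\mathrm L}\qquad\forall p\in\mathbb R^m.\tag{5}$$

Necessity follows from (5) and Proposition 3.1.

Conversely, take a chain as stated. Since $p_1,\dots,p_i$ annihilate $S_i\cap U$, the cone passes the rank test. On $M:=\operatorname{span}(p_1,\dots,p_d)$, define a linear map by $Rp_i:=-q_i$. By compactness, $\|Rp\|_{\mathrm F}\le\lambda\|p\|_{\mathrm L}$ on $M$ for some $\lambda\in(0,1)$.

There is a projection $\Pi$ onto $M$ that does not increase $\|\cdot\|_{\mathrm L}$. In case (i), take the orthogonal projection for the inner product defining this norm. In case (ii), apply the Hahn–Banach theorem. The gain with $B^*=R\Pi$ solves the chain and satisfies (5). By part 2 of Theorem 4.1, it is a limit of gains in $\Gamma(K)$, and these are eventually strictly feasible. □

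General polytopes behave very differently. Let $\mathcal P$ be the class of finite-dimensional games with rational data in which $\Omega_{\mathrm L}$ is a simplex, $\Omega_{\mathrm F}$ is the convex hull of a given finite set, both contain the origin in their interior, and

$$\mathcal J_{\mathrm F}(z)=\ell_0(z)+\sum_{j=1}^\nu|\ell_j(z)|+|z|^2\tag{6}$$

with linear forms $\ell_j$. These costs are strongly convex.

**Theorem 5.1.**

1. *Let $W=\{w:f_1(w)\ge0,\dots,f_s(w)\ge0\}$ be compact, where the $f_j$ are polynomials with rational coefficients. There is a game in $\mathcal P$ whose set of optimal gains is homeomorphic to $W$. The map from $W$ is polynomial and its inverse is affine, both with rational coefficients.*
2. *Deciding whether a game in $\mathcal P$ has an optimal affine leader function is $\exists\mathbb R$-complete.*

*Proof.* *Step 1: optimality.* For $\xi\in[-1,1]^\nu$, put $\ell_\xi:=\ell_0+\sum_j\xi_j\ell_j$. The function $u\mapsto\mathcal J_{\mathrm F}(Bu,u)$ is strictly convex, and its subgradients at zero are the forms $u\mapsto\ell_\xi(Bu,u)$. Since zero is interior to $\Omega_{\mathrm F}$, the gain $B$ is optimal if and only if

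$$B\Omega_{\mathrm F}\subseteq\Omega_{\mathrm L}\qquad\text{and}\qquad\ell_\xi\text{ vanishes on }G_B\text{ for some }\xi\in[-1,1]^\nu.\tag{7}$$

The inclusion need only be checked at the given generators of $\Omega_{\mathrm F}$. The decision problem thus belongs to $\exists\mathbb R$.

*Step 2: systems of products.* Consider a set

$$X=\{\xi\in[-1,1]^\nu:\alpha_g(\xi)\beta_g(\xi)=\eta_g(\xi),\ g=1,\dots,N\},\tag{8}$$

where $\alpha_g,\beta_g,\eta_g$ are affine functions with rational coefficients. We construct, in polynomial time, a game in $\mathcal P$ whose optimal gains are the image of $X$ under an injective affine map with rational coefficients.

First append the trivial equations $1\cdot\xi_j=\xi_j$, so that $\xi\mapsto(\beta_g(\xi))_g$ is injective. Next replace $(\alpha_g,\eta_g)$ by $(\alpha_g+\kappa,\eta_g+\kappa\beta_g)/(2\kappa)$ for a large integer $\kappa$, and divide $\beta_g$ and $\eta_g$ by a large integer. This leaves $X$ unchanged and ensures that $0<\alpha_g<1$ and $|\beta_g|\le1/2$ on the whole cube.

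*Step 3: the game.* Index the coordinates of $\mathbb R^{3N}$ by pairs $a=(g,t)$, with $t\in\{1,2,3\}$ read modulo three. The leader's variables range over the hyperplane $H:=\{x:\sum_ax_a=0\}$, identified with $\mathbb R^{3N-1}$ by deleting a coordinate. Put

$$c_a:=e_a-\tfrac1{3N}\mathbf 1,\qquad\Omega_{\mathrm L}:=\operatorname{conv}\{c_a\}_a,\qquad\mu_{g,t}:=\tfrac12(c_{g,t}+c_{g,t+1}).$$

Let $Y:=H\oplus(\mathbb R^2)^N$. In the $g$-th plane, take the standard basis $y_{g,1},y_{g,2}$ and put $y_{g,3}:=-y_{g,1}-y_{g,2}$. Define

$$\Omega_{\mathrm F}:=\operatorname{conv}\big(\{c_a\}_a\cup\{\mu_{g,t}\pm y_{g,t}\}_{g,t}\big).$$

This polytope contains a neighborhood of zero in $H$. Combining $\mu_{g,t}\pm y_{g,t}$ with a small negative multiple of $\mu_{g,t}$ shows that it also contains positive multiples of $\pm y_{g,t}$. Hence zero is an interior point.

For each $\xi$ in the cube, the $3N$ numbers

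$$\tau_{g,1}:=3g,\qquad\tau_{g,2}:=3g+1,\qquad\tau_{g,3}:=3g+1+\alpha_g(\xi)$$

are distinct. Let $\pi_\xi(x):=\sum_a\tau_ax_a$ on $H$. Extend $\pi_\xi$ to a linear form $\rho_\xi$ on $Y$ by

$$\rho_\xi(y_{g,1}):=\beta_g(\xi),\qquad\rho_\xi(y_{g,2}):=\eta_g(\xi).$$

The form $\ell_\xi(x,u):=\pi_\xi(x)-\rho_\xi(u)$ depends affinely on $\xi$. It therefore defines $\ell_0,\dots,\ell_\nu$ and the cost (6).

*Step 4: the optimal gains.* Let $B$ and $\xi$ satisfy (7), so that $\pi_\xi\circ B=\rho_\xi$. Since $Bc_a\in\Omega_{\mathrm L}$, we can write $Bc_a=\sum_bD_{ab}c_b$ with a nonnegative matrix $D$ whose rows sum to one. The only linear relations among the $c_b$ are the multiples of $\sum_bc_b=0$. From $\sum_aBc_a=0$, it follows that the column sums of $D$ are equal, and hence equal to one.

The identities $\pi_\xi(Bc_a)=\pi_\xi(c_a)$ give $D\tau=\tau$. Therefore

$$\sum_{a,b}D_{ab}(\tau_a-\tau_b)^2=2|\tau|^2-2\tau^{\mathrm T}D\tau=0.$$

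Since the $\tau_a$ are distinct, $D$ is the identity matrix. Thus $B$ is the identity on $H$.

It follows that both points $\mu_{g,t}\pm By_{g,t}$ lie in $\Omega_{\mathrm L}$. Their midpoint lies on an edge of this simplex, so both lie on that edge. Hence

$$By_{g,t}=\theta_{g,t}(c_{g,t+1}-c_{g,t})$$

for some numbers $\theta_{g,t}$. The relation $y_{g,1}+y_{g,2}+y_{g,3}=0$ forces $\theta_{g,1}=\theta_{g,2}=\theta_{g,3}=:\theta_g$. Evaluating $\pi_\xi\circ B=\rho_\xi$ at $y_{g,1}$ and $y_{g,2}$ gives

$$\theta_g=\beta_g(\xi),\qquad\theta_g\,\alpha_g(\xi)=\eta_g(\xi).$$

So $\xi\in X$ and $B=B_\xi$, where $B_\xi$ is the identity on $H$ and $B_\xi y_{g,t}:=\beta_g(\xi)(c_{g,t+1}-c_{g,t})$.

Conversely, let $\xi\in X$. Then $\pi_\xi\circ B_\xi=\rho_\xi$, and $|\beta_g|\le1/2$ gives $B_\xi\Omega_{\mathrm F}\subseteq\Omega_{\mathrm L}$. The optimal gains are thus exactly the $B_\xi$ with $\xi\in X$. The map $\xi\mapsto B_\xi$ is affine and injective, with rational coefficients.

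*Step 5: conclusion.* For part 1, introduce variables for the coordinates of $w$, for all nonconstant monomials dividing a monomial of some $f_j$, and for the values $f_j(w)$. Each monomial of degree at least two is a product of two others, and each value is an affine function of the monomials. These relations have the form required in (8).

Choose a positive integer $L$ that bounds all these quantities in absolute value on $W$. Restrict the value variables to $[0,L]$ and the others to $[-L,L]$, and rescale this box to the cube. The resulting set $X$ is a polynomial image of $W$, from which $w$ is recovered by an affine map.

For part 2, we use that solvability in $[1/2,2]^\nu$ of systems of equations $w_i=1$, $w_i+w_j=w_l$, and $w_iw_j=1$ is $\exists\mathbb R$-complete [15]. After rescaling the box, such a system has the form (8). □

**Example 5.1.** Let $\zeta$ be a real algebraic number, and describe $W=\{\zeta\}$ by its minimal polynomial and a rational isolating interval. Theorem 5.1 gives a game with rational data and exactly one optimal gain, whose entries generate the field $\mathbb Q(\zeta)$. Taking a circle for $W$ gives a game whose optimal gains do not form a finite union of polyhedra, although all constraints are linear and the subdifferential at the equilibrium is a polytope.

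## 6 Conclusions

For convex sublevel sets and an unconstrained leader with finitely many variables, the rank test (2) decides whether an optimal affine leader function exists. The equilibrium need not be exposed, and the follower may be constrained or infinite-dimensional. In finite dimension, the same subspaces determine the dimension of the solution set and whether it has an interior point.

The complexity results indicate how far such a test can be extended. Unless $\mathrm P=\exists\mathbb R$, no polynomial-time criterion covers the nonconvex costs of Proposition 4.1 or the polytopic games of Theorem 5.1. Exact conditions for a leader with infinitely many variables, and for multilevel games at equilibria that are not exposed, are not obtained here.

## Appendix

The following lemmata were used in Sects. 3 and 4.

**Lemma 6.1.** *Let $C$ be a convex cone that is not a subspace, and let $G_B\cap C=\{0\}$. Then $C$ has a normal $(p,-B^*p)$ that does not vanish identically on $C$.*

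*Proof.* Take $z\in C$ with $-z\notin C$. If $-A_Bz=A_Bz'$ for some $z'\in C$, then $z+z'\in G_B\cap C$, so $z'=-z$, a contradiction. The convex cone $A_BC\subseteq\mathbb R^m$ is therefore not a subspace, and the origin is on its relative boundary.

At a relative boundary point of a finite-dimensional convex set, some linear function that is nonconstant on the set attains its maximum [16, Corollary 11.6.2]. Thus there is $p$ such that $p^{\mathrm T}A_B$ is nonpositive and not identically zero on $C$. □

**Lemma 6.2.** *Every convex cone $C\subseteq E$ has a strict normal, and the sum of a strict normal and a normal is strict. The leader parts of the strict normals span the orthogonal complement of $\{x:(x,0)\in S(C)\}$ in $\mathbb R^m$.*

*Proof.* By separability, there is a sequence $(w_j)$ that is dense in the intersection of $C^\circ$ with the closed unit ball. Put $\bar v:=\sum_j2^{-j}w_j\in C^\circ$. If $z\in C$ and $\langle\bar v,z\rangle=0$, then $\langle w_j,z\rangle=0$ for all $j$, so $z\in(C^\circ)^\perp=S(C)$. Hence $\bar v$ is strict.

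The assertion on sums is immediate from the definition. Writing a normal $w$ as $(\bar v+w)-\bar v$ shows that the strict normals have the same linear span as $C^\circ$. A vector $x$ is therefore orthogonal to all their leader parts if and only if $(x,0)\in S(C)$. □

**Lemma 6.3.** *Let $v_i=(p_i,q_i)$, $i=1,\dots,s$, have linearly independent leader parts, and let $\mathcal B$ be the nonempty affine space of gains with $B^*p_i+q_i=0$ for all $i$. If $Z\subseteq E$ is a subspace with $\dim Z\le m-s$, then the gains with $G_B\cap Z=\{0\}$ form an open dense subset of $\mathcal B$.*

*Proof.* For $B\in\mathcal B$, the graph $G_B$ is orthogonal to all $v_i$. We may therefore replace $Z$ by $Z\cap\{v_1,\dots,v_s\}^\perp$. Injectivity of $A_B$ on the finite-dimensional space $Z$ is an open condition.

To prove density, fix $B\in\mathcal B$, and put $M:=\{p_1,\dots,p_s\}^\perp\subseteq\mathbb R^m$ and $Z_0:=Z\cap G_B$. Then $A_BZ\subseteq M$. The orthogonal complement $M'$ of $A_BZ$ in $M$ satisfies

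$$\dim M'=m-s-\dim Z+\dim Z_0\ge\dim Z_0.$$

The projection $(x,u)\mapsto u$ is injective on $Z_0$. Hence there is a bounded linear map $D:Y\to M'$ such that $(x,u)\mapsto Du$ is injective on $Z_0$.

For $t\ne0$, the gain $B+tD$ lies in $\mathcal B$. If $z=(x,u)\in Z$ lies on its graph, then $A_Bz=tDu$. The two sides are orthogonal, so both vanish. Thus $z\in Z_0$ and $Du=0$, which gives $z=0$. Letting $t\to0$ proves density. □

## References

[1] Ho, Y.C., Luh, P., Olsder, G.: A control-theoretic view on incentives. Automatica 18(2), 167–179 (1982)

[2] Olsder, G.: Phenomena in inverse Stackelberg games, part 1: static problems. J. Optim. Theory Appl. 143(3), 589–600 (2009)

[3] Zheng, Y.P., Başar, T.: Existence and derivation of optimal affine incentive schemes for Stackelberg games with partial information: a geometric approach. Int. J. Control 35(6), 997–1011 (1982)

[4] Groot, N., De Schutter, B., Hellendoorn, H.: Optimal affine leader functions in reverse Stackelberg games: existence conditions and characterization. J. Optim. Theory Appl. 168(1), 348–374 (2016)

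[5] Worku, S.B., Tsegaw, B.B., Kassa, S.M.: Static multilevel reverse Stackelberg games: existence and computations of best strategies. arXiv:2212.04101 (2022)

[6] Borwein, J.M., Wolkowicz, H.: Regularizing the abstract convex program. J. Math. Anal. Appl. 83(2), 495–530 (1981)

[7] Sturm, J.F.: Error bounds for linear matrix inequalities. SIAM J. Optim. 10(4), 1228–1248 (2000)

[8] Martínez-Legaz, J.E.: Lexicographical characterization of the faces of convex sets. Acta Math. Vietnam. 22(1), 207–211 (1997)

[9] Gorokhovik, V.V.: Characterizations of faces of convex sets in infinite-dimensional vector spaces. arXiv:2506.08742 (2025)

[10] Scott, M.S.: Convexity from order: a theory of faces and generalized separation. arXiv:2609.05775 (2026)

[11] Mnëv, N.E.: The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In: Topology and Geometry, Rohlin Seminar. Lecture Notes in Mathematics, vol. 1346, pp. 527–543. Springer, Berlin (1988)

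[12] Dobbins, M.G., Holmsen, A., Miltzow, T.: A universality theorem for nested polytopes. arXiv:1908.02213 (2019)

[13] Rado, R.: A theorem on independence relations. Q. J. Math. 13, 83–89 (1942)

[14] Bhangale, A., Kopparty, S.: The complexity of computing the minimum rank of a sign pattern matrix. arXiv:1503.04486 (2015)

[15] Abrahamsen, M., Adamaszek, A., Miltzow, T.: The art gallery problem is ∃ℝ-complete. J. ACM 69(1), 4:1–4:70 (2022)

[16] Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton, NJ (1970)
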